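# A Counting Proof of the Conformal Guarantee for the Feature-based Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misspecified demand model gives biased order quantities. Cao (2024) corrects the bias with a conformal quantile of nearby residuals, and the main theorem of that paper bounds the error of the resulting service level at each context. We give a short, self-contained proof of this theorem. We compare the rank of the new residual with two counts of noise variables, and we include the new observation in both counts. The conformal cutoff is then exactly the threshold that the tail bound requires. The proof never estimates the empirical quantile, and it has no separate cases for rounding, ties, or small samples. Under the same assumptions it gives a slightly smaller bound, which holds conditionally on all contexts and the training data.

## 1. Introduction

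A newsvendor who sees features before ordering should stock the $\alpha$-quantile of the conditional demand, where $\alpha$ is set by the underage and overage costs. A misspecified model can miss this quantile however much data it is given. Cao (2024) therefore adds to the fitted quantile an empirical quantile of $m$ residuals from nearby contexts. The main result of that paper, Theorem 3, concerns the *service level*, the probability that the corrected order meets demand. At each context, the service level differs from $\alpha$ by at most

$$
\bar h(\Delta+\kappa)+\exp\big(-2m\,\underline h(\Delta)^2\big)\qquad\text{for every }\Delta>0 .
$$

Here $\kappa$ measures how much the model's bias varies over the neighborhood, and $\underline h,\bar h$ bound the probability mass of demand near its quantile.

A proof faces two questions. First, must one locate the random correction in order to find the service level? Second, the correction is the $\lceil\alpha(m+1)\rceil$-th smallest of only $m$ residuals. How can this mismatch be kept out of the exponent?

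One observation answers both. Demand is met exactly when fewer than $\alpha(m+1)$ residuals lie below the new one. We compare that number with the number of noise variables below $\Delta$, or below $-\Delta$, counted over all $m+1$ observations, *including the new one*. Each count is a sum of $m+1$ independent indicators, and it is tested against exactly the fraction $\alpha$ of its length.

### 1.1. Our Contributions

(I) *Proof.* We derive the theorem from one deterministic comparison and Hoeffding's bound for indicators. We prove that bound too, so no outside result is used.

(II) *Strength.* We keep the assumptions of Cao (2024) and obtain both sides of the guarantee for every $\Delta$ and every sample size. The exponent improves from $m$ to $m+1$. An example shows that its constant $2$ cannot be increased.

(III) *Scope.* The same proof covers any pooling rule based on contexts, and it allows the same data to be used for training and calibration.

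## 2. Literature Review

*Data-driven Newsvendor.* Levi et al. (2007) analyze the sample quantile of demand by applying Hoeffding's (1963) inequality to the number of observations below a fixed level. Ban and Rudin (2019) study ordering with features. The algorithm, the two assumptions, and the guarantee considered here are all due to Cao (2024).

*Conformal Prediction.* Expressing coverage through the rank of the new score is the basic device of conformal prediction (Vovk et al. 2005), and Romano et al. (2019) combine it with quantile regression. Binomial tail bounds underlie the sample-conditional guarantees of Vovk (2012) and Duchi (2025). Chernozhukov et al. (2018, 2021) prove approximate validity by comparing fitted scores with oracle scores. Our proof draws on all three ideas.

Recent finite-sample analyses work with the calibrated threshold. Min et al. (2026) compare it with an oracle threshold and then with a population quantile. Conrad et al. (2026) evaluate distribution functions at the threshold and carry a separate term for the conformal level shift. The closest argument is that of Zhai et al. (2026), who study marginal coverage for time series. They compare fitted and oracle order statistics on every realization, confine the oracle order statistic to a window, and bound the mass of that window. They require a finite threshold and a window of width at least a constant times $1/m$. These papers address other settings, and the results just described do not give Cao's explicit bound.

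Our argument differs in applying the tail bound to a count that contains the new observation, which removes the analysis of the threshold. The version of Cao (2024) available to us does not print its proofs, and we know of no other proof of the same statement. Our comparison in Section 4.4 is therefore with the threshold argument, specialized to the present problem.

## 3. Model

This section fixes the notation and proves the one probabilistic estimate that we need.

### 3.1. Problem Setup

The historical pairs $(X_i,Y_i)$, $1\le i\le n$, and a new pair $(X_0,Y_0)$ are i.i.d. Each consists of a context in $\mathcal X\subseteq\mathbb R^d$ and a real demand. (Cao writes $(X_{n+1},Y_{n+1})$ for the new pair.) With underage cost $c_u>0$ and overage cost $c_o>0$, put $\alpha=c_u/(c_u+c_o)$. The optimal order at context $x$ is

$$
q^*_\alpha(x)=\inf\{y:\ \mathbb P(Y\le y\mid X=x)\ge\alpha\}.
$$

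We call $\epsilon_i=Y_i-q^*_\alpha(X_i)$ the *noise*. Its distribution may depend on $X_i$.

### 3.2. Preliminary: Sums of Indicators

The following bound and its proof are classical (Hoeffding 1963).

**Lemma 1.** *Let $h\ge0$, and let $S$ be a sum of $N$ independent indicators, each with mean at least $a+h$. Then $\mathbb P(S\le aN)\le e^{-2Nh^2}$.*

*Proof.* For one such indicator $I$ with mean $p$, let $g(t)=\log\mathbb E\,e^{t(a-I)}=ta+\log(1-p+pe^{-t})$. Then

$$
g(0)=0,\qquad g'(0)=a-p\le-h,\qquad g''(t)=\frac{(1-p)\,pe^{-t}}{(1-p+pe^{-t})^2}\le\frac14 .
$$

Hence $g(4h)\le-4h^2+2h^2=-2h^2$. By independence, $\mathbb P(S\le aN)\le\mathbb E\,e^{4h(aN-S)}\le e^{-2Nh^2}$. ∎

## 4. Quantile Prediction with Local Calibration

We recall Cao's algorithm and assumptions, state the guarantee, and prove it.

### 4.1. Algorithm

Split the historical data into a training set and a calibration set, without looking at the demands. Let $\mathcal B$ be a ball around $X_0$ with diameter $\xi(\mathcal B)$. Fit a predictor $\hat q_\alpha$, by any method, to the $n_1(\mathcal B)$ training points in $\mathcal B$. Label the calibration points in $\mathcal B$ as $1,\dots,m$, where $m=n_2(\mathcal B)$, and define the scores

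$$
s_i=Y_i-\hat q_\alpha(X_i),\qquad 0\le i\le m .
$$

The score $s_0$ is unobserved and appears only in the analysis. Sort $s_1,\dots,s_m$ as $s_{(1)}\le\dots\le s_{(m)}$, and set $s_{(m+1)}=+\infty$ as usual. The order quantity is

$$
\hat q^c_\alpha(X_0)=\hat q_\alpha(X_0)+s_{(k)},\qquad k=\lceil\alpha(m+1)\rceil .
$$

The correction $s_{(k)}$ is the empirical quantile of the calibration scores at level $\alpha(1+1/m)$.

### 4.2. Statistical Guarantees

Write $b=\hat q_\alpha-q^*_\alpha$ for the bias of the predictor and $\xi(x,x')$ for the distance between contexts. The first assumption limits how the bias varies. It does not limit the size of the bias.

**Assumption 1 (Gap Function).** *For a predictor trained on $n_1$ points, $|b(x)-b(x')|\le\kappa(n_1,\xi(x,x'))$ for all $x,x'\in\mathcal X$, where $\kappa$ is nondecreasing in the distance.*

**Assumption 2 (Margin Condition).** *There are nonnegative functions $\underline h,\bar h$ such that, for all $x\in\mathcal X$ and $\Delta>0$,*

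$$
\begin{aligned}
\alpha+\underline h(\Delta)&\le\mathbb P\big(Y\le q^*_\alpha(x)+\Delta\mid X=x\big)\le\alpha+\bar h(\Delta),\\
\alpha-\bar h(\Delta)&\le\mathbb P\big(Y\le q^*_\alpha(x)-\Delta\mid X=x\big)\le\alpha-\underline h(\Delta).
\end{aligned}
$$

These are Assumptions 1 and 2 of Cao (2024). The monotonicity of $\kappa$ and the nonnegativity of $\underline h,\bar h$ come from the text that accompanies them there.

Put $\kappa_{\mathcal B}=\kappa(n_1(\mathcal B),\xi(\mathcal B))$. Let $\mathcal G$ be the information consisting of all contexts (including $X_0$), the split, the training data, and the fitted predictor.

**Theorem 1 (Conditional Service Level).** *Under Assumptions 1 and 2, for every $\Delta>0$,*

$$
\Big|\,\mathbb P\big(Y_0\le\hat q^c_\alpha(X_0)\mid\mathcal G\big)-\alpha\,\Big|
\le\bar h(\Delta+\kappa_{\mathcal B})+\exp\big(-2(m+1)\,\underline h(\Delta)^2\big).\tag{1}
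$$

The first term reflects the variation of the bias within the ball, and the second reflects the limited number of calibration points. To recover Theorem 3 of Cao (2024), replace $m+1$ by $m$ and average over everything in $\mathcal G$ except $X_0$ and the two sample sizes, which that theorem treats as given:

$$
\Big|\,\mathbb P\big(Y_0\le\hat q^c_\alpha(X_0)\mid X_0\big)-\alpha\,\Big|
\le\bar h\big(\Delta+\kappa(n_1(\mathcal B),\xi(\mathcal B))\big)+\exp\big(-2n_2(\mathcal B)\,\underline h(\Delta)^2\big).\tag{2}
$$

If the sample sizes are also averaged out, so is the right-hand side. Theorem 2 of Cao (2024) is the case $\kappa=0$ and $\mathcal B=\mathcal X$.

### 4.3. Proof of Theorem 1

All probabilities are conditional on $\mathcal G$, so $\epsilon_0,\dots,\epsilon_m$ are independent and Assumption 2 applies to each of them. Write $N=m+1$, $h=\underline h(\Delta)$, and $\kappa=\kappa_{\mathcal B}$. Counting over all indices $i=0,1,\dots,m$, define

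$$
R=\#\{i:\ s_i<s_0\},\qquad S(t)=\#\{i:\ \epsilon_i\le t\}.
$$

Demand is met exactly when $s_0\le s_{(k)}$, that is, when $R<k$. Since $R$ is an integer, this is the event $R<\alpha N$.

Because $s_i=\epsilon_i-b(X_i)$, Assumption 1 gives

$$
\big|(s_i-s_0)-(\epsilon_i-\epsilon_0)\big|\le\kappa,\qquad 0\le i\le m.\tag{3}
$$

If $\epsilon_0>\Delta+\kappa$, then $\epsilon_i\le\Delta$ forces $s_i<s_0$, so $R\ge S(\Delta)$. If $\epsilon_0\le-\Delta-\kappa$, then $s_i<s_0$ forces $\epsilon_i\le-\Delta$, so $R\le S(-\Delta)$. Therefore

$$
\begin{aligned}
\mathbb P(R<\alpha N)&\le\mathbb P(\epsilon_0\le\Delta+\kappa)+\mathbb P\big(S(\Delta)\le\alpha N\big),\\
\mathbb P(R<\alpha N)&\ge\mathbb P(\epsilon_0\le-\Delta-\kappa)-\mathbb P\big(S(-\Delta)\ge\alpha N\big).
\end{aligned}\tag{4}
$$

By Assumption 2, the first term on each right-hand side is within $\bar h(\Delta+\kappa)$ of $\alpha$. By the same assumption, $S(\Delta)$ and $N-S(-\Delta)$ are sums of $N$ independent indicators with means at least $\alpha+h$ and $1-\alpha+h$, respectively. Lemma 1, with $a=\alpha$ and $a=1-\alpha$, bounds each of the two remaining probabilities by $e^{-2Nh^2}$. ∎

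### 4.4. Comparison with the Threshold Argument

In the present problem, the threshold argument has three stages:

1. Show, by perturbing order statistics, that $\hat q^c_\alpha(X_0)-q^*_\alpha(X_0)$ is within $\kappa$ of the $k$-th smallest calibration noise $\epsilon_{(k)}$.
2. Bound both tails of $\epsilon_{(k)}$ by converting them into counts of $m$ indicators and applying Lemma 1.
3. Convert the resulting window for the order quantity into a window for the service level.

These stages alone do not give (2). The event $\epsilon_{(k)}>\Delta$ means that at most $k-1$ of the $m$ noises are at most $\Delta$, and $k-1$ can exceed $\alpha m$. In general, Lemma 1 then yields only $\exp\big(-2m(h-\alpha/m)_+^2\big)$.

**Example 1 (Rounding).** Let $\alpha=0.9$. If $m=18$, then $(k-1)/m=17/18$, and Lemma 1 gives no bound on $\mathbb P(\epsilon_{(k)}>\Delta)$ for $h\le0.04$. If $1\le m\le8$, then $\epsilon_{(k)}=+\infty$, and the desired estimate $\mathbb P(\epsilon_{(k)}>\Delta)\le e^{-2mh^2}$ is false for every $h>0$. ♣

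The threshold argument thus needs a further repair to reach the stated bound. Section 4.3 passes directly from the service event to the counts, and it needs no repair because the new observation supplies the missing indicator.

## 5. Quality and Quantity of Data

Cao (2024) uses (2) to choose the pooling region. We record which pooling schemes the proof allows and how much room is left in the bound.

### 5.1. Data Pooling

The right-hand sides of (4) involve only the noise, so the predictor need not be independent of the calibration data. Zhai et al. (2026) make the same observation about their comparison of order statistics.

**Corollary 1 (General Pooling without Splitting).** *Suppose Assumption 2 holds. Choose a pool of $m$ historical points and a number $\kappa\ge0$ as functions of the contexts. Fit $\hat q_\alpha$ on any historical data, possibly including the pool, and calibrate on the pool. Suppose that, given the contexts, $|b(X_i)-b(X_0)|\le\kappa$ holds simultaneously for all pooled $i$ with probability at least $1-\eta$. Then, for every $\Delta>0$,*

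$$
\Big|\,\mathbb P\big(Y_0\le\hat q^c_\alpha(X_0)\mid X_0,\dots,X_n\big)-\alpha\,\Big|
\le\bar h(\Delta+\kappa)+\exp\big(-2(m+1)\,\underline h(\Delta)^2\big)+\eta .
$$

*Proof.* Repeat Section 4.3, conditioning only on the contexts. The noises are still independent. Inequality (3) fails with probability at most $\eta$, which costs at most $\eta$ in each line of (4). ∎

The corollary covers global training followed by calibration on the $m$ nearest neighbors, the variant used in Cao's experiments.

### 5.2. Sharpness

**Example 2 (The Constant in the Exponent).** Let $\alpha=1/2$ and $0<h<1/6$. Demand, measured from a baseline, is independent of the context. It is uniform on $[-1,1]$ with probability $2h$, and it equals each of $-4$ and $4$ with probability $1/2-h$. Let the bias be $2$ at $X_0$ and $0$ at the calibration contexts, and take $\Delta=1$, $\kappa=2$, and $m$ odd. Then $\underline h(\Delta)=h$, and the service level is exactly

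$$
\alpha+\bar h(\Delta+\kappa)+\big(\tfrac12-3h\big)\pi_m,\qquad
\pi_m=\mathbb P\Big(\mathrm{Bin}\big(m,\tfrac12-h\big)>\tfrac m2\Big).\tag{5}
$$

So the guarantee itself implies a binomial tail bound, and some estimate like Lemma 1 is unavoidable. The Appendix verifies (5) and deduces that no larger universal constant can replace the $2$ in (1) or (2). ♣

## 6. Concluding Remarks

Cao's conditional guarantee follows from comparing one rank with two counts. Including the new observation in those counts matches their length to the conformal cutoff, and the stated exponent follows without further work. Independence enters only through Lemma 1. Inequality (4) therefore remains available for dependent demands, where it can be paired with any tail bound for the two counts.

## Appendix. Details of Example 2

Here $q^*_\alpha=0$. Assumption 2 holds with $\underline h(t)=h\min(t,1)$, and with $\bar h(t)=\underline h(t)$ for $t<4$ and $\bar h(t)=1/2$ for $t\ge4$. In particular, $\underline h(1)=\bar h(3)=h$.

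Let the contexts be uniform on $\mathcal B=\mathcal X=[0,1]$, let $\hat q_\alpha=2\cdot\mathbf 1_{[0,\rho]}$, and take $X_0\in[0,\rho]$. Assumption 1 holds with $\kappa=2$. With probability $(1-\rho)^m$, no calibration context lies in $[0,\rho]$. This probability tends to $1$ as $\rho\to0$, so the calculation below, made on that event, constrains both (1) and (2).

The order quantity is $2$ plus the median of the $m$ calibration demands. There are three cases:

- With probability $\pi_m$, the median is $4$ and the service level is $1$.
- With probability $\pi_m$, the median is $-4$ and the service level is $1/2-h$.
- Otherwise, the order lies in $[1,3]$ and the service level is $1/2+h$.

Averaging gives (5). Keeping only the first term of the binomial tail and using $\binom m{(m+1)/2}\ge2^m/(m+1)$, we obtain

$$
\pi_m\ge\frac{1-2h}{m+1}\,(1-4h^2)^{(m-1)/2}.
$$

Suppose (1) or (2) held with a constant $c>0$ in place of $2$. Then $(1/2-3h)\pi_m\le e^{-cmh^2}$ for all odd $m$. Letting $m\to\infty$ gives $c\le-\log(1-4h^2)/(2h^2)$, and letting $h\to0$ gives $c\le2$. ∎
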